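# Exact Completion of Euclidean Distance Matrices from Random Entries: the Sharp Threshold in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Euclidean Distance Matrix, Completion Problems, Semidefinite Programming, Universal Rigidity, Random Graphs, Hitting Time.

**Abstract**

Let $D$ be the Euclidean distance matrix, EDM, of $n$ points that affinely span $\mathbb R^r$, where $r$ is fixed. Let $m$ be the least number of the points that lie off a hyperplane. The entries of $D$ are revealed in a uniformly random order.

We prove that, with probability tending to one as $m\to\infty$, the matrix $D$ becomes the only EDM completion, among all embedding dimensions, at the very moment when every point lies in the affine hull of its neighbours. Before that moment the completion is not unique even in dimension $r$. Thus semidefinite programming, SDP, needs no more entries than the NP-hard problem with prescribed dimension. The threshold density is $(1+o(1))\log m/m$. No genericity, incoherence or distribution is assumed for the points. For points in general position the condition is that every point has $r+1$ known distances. From the same moment on, a rational $D$ can be computed exactly, in time polynomial in $n$ and a given bound on the bit size of its entries.

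We also show, with no condition on $m$, that for fixed $r$ and $\gamma>0$ a linear number of random entries determines all distances among $(1-\gamma)n$ of the points, with probability tending to one.

## 1 Introduction

An $n\times n$ matrix $D$ is a *Euclidean distance matrix*, EDM, if

$$D_{ij}=\|x_i-x_j\|^2,\qquad i,j=1,\dots,n,$$

for some points $x_i$. The dimension $r$ of their affine hull is the *embedding dimension*. We take $x_i\in\mathbb R^r$ with $r\ge1$, and allow points to coincide. Suppose that $D_{ij}$ is known on the edges of a graph $G$. A *completion* is an EDM, of any embedding dimension, with these entries. Al-Homidan and Wolkowicz [1] look for one by solving the semidefinite program

$$\text{(EDMC)}\qquad \min\ \tfrac12\|X\|_F^2\quad\text{subject to}\quad \mathcal L(X)_{ij}=D_{ij}\ \ (ij\in G),\quad X\succeq0 .$$

Here $\mathcal L$ sends the Gram matrix of $x_2-x_1,\dots,x_n-x_1$ to the EDM of the points. They test this model on random patterns $G$, and exhibit a family of instances that can be solved exactly in polynomial time.

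The model is convex because it ignores $r$. With the dimension prescribed, completion is NP-hard [19]. In this paper we determine when EDMC returns the true matrix $D$ from a random pattern, and how many extra entries are needed because $r$ is ignored.

Give the pairs $ij$ independent uniform labels in $[0,1]$, and let $G_p$ consist of the pairs with label at most $p$. The points are chosen before the labels. Consider the first values of $p$ at which the following hold:

- $\tau_{\rm aff}$: every $x_i$ lies in the affine hull of its neighbours in $G_p$;
- $\tau_{\rm dim}$: $D$ is the only completion of embedding dimension at most $r$ (*global rigidity*);
- $\tau_{\rm EDM}$: $D$ is the only completion (*universal rigidity*).

The relevant parameter of the configuration is

$$m:=\min\big\{\,|\{i: x_i\notin\Pi\}| \;:\; \Pi \text{ an affine hyperplane of }\mathbb R^r\big\}. \tag{1.1}$$

Our main result, Theorem 5.2, is that for fixed $r$, with probability tending to one as $m\to\infty$, uniformly over all configurations,

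$$\tau_{\rm aff}=\tau_{\rm dim}=\tau_{\rm EDM}=(1+o(1))\frac{\log m}{m}. \tag{1.2}$$

So no extra entries are needed. On the same event, a rational $D$ of known bit size is recovered exactly in polynomial time (Theorem 6.2). For fixed $r$ and $\gamma$, and with no condition on $m$, density $p=C/n$ determines the distances among $(1-\gamma)n$ of the points with probability tending to one (Theorem 4.3).

The closest earlier result is by Lew, Nevo, Peled and Raz [16]. They prove that for *generic* points $\tau_{\rm dim}$ is, with probability tending to one, the time at which the minimum degree reaches $r+1$. See [18] for later work on generic rigidity of sparse random graphs. Equation (1.2) removes genericity, strengthens global rigidity to universal rigidity, and comes with an algorithm.

For arbitrary distinct points on a line, a sharp threshold and a hitting time theorem for reconstruction within the line are in [13]; see also [17, 22]. For arbitrary points in $\mathbb R^r$, Barnes, Petr, Portier, Randall Shaw and Sergeev [2] reconstruct almost all points when $p>n^{-2/(r+4)}$. Theorem 4.3 lowers this to any $p$ with $np\to\infty$. The link between unique completion and exactness of the SDP is in [20]. Tasissa and Lai [21] recover $D$ by trace minimization from $O(nr\nu\log^2n)$ random entries, where $\nu$ is a coherence parameter. That parameter is unbounded even among configurations in general position.

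### 1.1 Outline

Section 2 reduces uniqueness to a positivity property that survives projective transformations, so that the points may be rescaled to be incoherent. Section 3 proves a deterministic uniqueness theorem for weighted expanders. Its main ingredient is an $\ell_1$ inequality for infinitesimal motions whose constant does not depend on the number of points. Section 4 applies this to random patterns. Section 5 handles degenerate configurations and proves (1.2). The algorithm is in Section 6, and Section 7 concludes.

### 1.2 Notation

The vector of ones is $e$ and the unit vectors are $e_i$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The neighbourhood of $i$ is $\mathcal N(i)$. Logarithms are natural. We put $q:=r+1$. Implied constants may depend on $r$.

A *dependency* of a family of vectors $(w_i)_{i\in F}$ is a vector $c\in\mathbb R^F$ with $\sum c_iw_i=0$. The *cogirth* of the family is the least number of its members outside a proper subspace of its span.

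Choose an affine basis among the points, and let $v_i\in\mathbb R^q$ be the barycentric coordinates of $x_i$. The $v_i$ are nonzero, span $\mathbb R^q$ and have cogirth $m$. Their dependencies are the $c$ with $\sum c_i=0$ and $\sum c_ix_i=0$. A point $x_i$ is in the affine hull of a set of points exactly when $v_i$ is in the span of the corresponding vectors.

## 2 Geometry of Completions and Dependencies

We begin with the easy inequalities.

**Lemma 2.1** *If $m\ge2$, then $\tau_{\rm aff}\le\tau_{\rm dim}\le\tau_{\rm EDM}$.*

**Proof.** Suppose that $x_i$ is not in the affine hull of its neighbours. Take a hyperplane $\Pi$ that contains the neighbours but not $x_i$, and reflect $x_i$ in $\Pi$. The known distances do not change. The distance from $x_i$ to any other point off $\Pi$ does change, and there is such a point. The second inequality is immediate. ■

**Lemma 2.2** *Let $D'$ be any EDM of order $n$. Put $\Delta:=\frac12(D-D')$ and $\rho:=\max D'_{ij}$. Let $c$ be a dependency of $(v_i)$. Then:*

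1. *$c^T\Delta c\ge0$.*
2. *If $|\Delta_{jl}|\le\eta$ for all $j,l$ in the support of $c$, then $\|\Delta c\|_\infty\le\|c\|_1(\eta+\sqrt{\rho\eta})$.*

**Proof.** Let the points $y_i$ realize $D'$, and put $z=\sum c_ly_l$. Expanding the squares gives

$$(\Delta c)_j=\tfrac12\sum_lc_l\big(\|x_l\|^2-\|y_l\|^2\big)+y_j^Tz .$$

Hence $c^T\Delta c=\|z\|^2$. In Item 2 we get $\|z\|\le\|c\|_1\sqrt\eta$. For $l$ in the support, $|(\Delta c)_l|\le\|c\|_1\eta$. For every $j$, we have $|(\Delta c)_j-(\Delta c)_l|\le\sqrt\rho\,\|z\|$. ■

Call a symmetric matrix $M$ *admissible* for $(w_i)_{i\in F}$ if $c^TMc\ge0$ for all dependencies $c$. Admissibility passes to subfamilies. Moreover, if $T$ is invertible and $s_i>0$, then

$$M\text{ is admissible for }(w_i)\iff \big(M_{ij}/(s_is_j)\big)\text{ is admissible for }(Tw_i/s_i). \tag{2.1}$$

The zero pattern is the same on both sides. The next lemma is a form of trilateration.

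**Lemma 2.3** *Let $M$ be admissible for $(w_j)_{j\in F}$. Let $J\subseteq S\subset F$, where $J$ indexes a basis of the span of the family, and let $i\in F\setminus S$. For $j\notin J$, let $c^j$ be the dependency supported on $J\cup\{j\}$ with $c^j_j=1$, and suppose that $\|c^j\|_1\le\kappa$. If the entries of $M$ on $S\times S$ and on $\{i\}\times(J\cup\{i\})$ have modulus at most $\eta$, then $|M_{ij}|\le2\kappa^2\eta$ for all $j\in S$.*

**Proof.** Let $j\in S\setminus J$. Both $(c^i)^TMc^i$ and $(c^j)^TMc^j$ are at most $\kappa^2\eta$. The form $M$ is positive semidefinite on dependencies, so $|(c^i)^TMc^j|\le\kappa^2\eta$. This expression is $M_{ij}$ plus terms of total modulus at most $\kappa^2\eta$. ■

We use (2.1) to put the vectors in a good position. The following is a weak version of the radial isotropy theorem of Barthe [3] and Forster [12]. We include the usual potential argument, since we need a bound on $T$.

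**Lemma 2.4** *Let the nonzero vectors $(w_i)_{i\in F}$ span $\mathbb R^k$ and have cogirth at least $\mu>0$. Let $\Gamma$ be the maximum of $\prod_{i\in J}\|w_i\|/|\det(w_i)_{i\in J}|$ over all bases $J$. Then there is a matrix $T$, with singular values in $[1,\Gamma^4]$, such that the unit vectors $u_i=Tw_i/\|Tw_i\|$ satisfy*

$$\sum_{i\in F}u_iu_i^T\succeq\frac{\mu}{2k}I .$$

**Proof.** The family still spans after fewer than $\mu$ members are removed. So it contains $b=\lceil\mu/k\rceil$ disjoint bases. Let $F'$ be their union, and put

$$\phi(T)=\sum_{i\in F'}\log\|Tw_i\|-b\log|\det T| .$$

Hadamard's inequality, applied to each basis, gives $\phi(T)\ge\phi(I)-b\log\Gamma$.

Start with $T=I$. While there is a unit vector $z$ with $\sum_{F'}(z^Tu_i)^2<b/2$, replace $T$ by $(I+(\sqrt2-1)zz^T)T$. This changes $\phi$ by

$$\tfrac12\sum_{F'}\log\big(1+(z^Tu_i)^2\big)-\tfrac b2\log2\;\le\;\tfrac b4-\tfrac b2\log 2\;<\;-\tfrac b{11}.$$

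So there are at most $11\log\Gamma$ steps. Each factor has singular values in $[1,\sqrt2]$, and $2^{5.5\log\Gamma}\le\Gamma^4$. ■

**Lemma 2.5** *Let $(w_i)_{i\in R}$ be nonzero vectors of rank at most $q$, and let $0<t<|R|/q$. There is a set $F\subseteq R$ with $|F|\ge|R|-qt$ such that $(w_i)_{i\in F}$ has cogirth greater than $t$, and its span contains no $w_j$ with $j\in R\setminus F$.*

**Proof.** Start with $F=R$. While a proper subspace of the current span contains all but at most $t$ members, delete the members outside it. The rank drops at each step, so there are at most $q$ steps. ■

## 3 An Explicit Dual Certificate

In this section $u_1,\dots,u_N\in\mathbb R^k$ are unit vectors and $\Sigma:=\frac1N\sum u_iu_i^T$. Let $\lambda>0$ and $\varepsilon:=2^{-12}\lambda^5$. A symmetric weight matrix $H$ with nonnegative entries is *$\lambda$-balanced* if

$$\Sigma\succeq\lambda I,\qquad \Big\|H-\frac{ee^T}N\Big\|\le\varepsilon,\qquad \Big\|\sum_jH_{ij}u_ju_j^T-\Sigma\Big\|\le\varepsilon\quad\text{for all }i. \tag{3.1}$$

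Taking traces shows that $k\lambda\le1$ and that the row sums of $H$ are at most $1+k\varepsilon\le2$.

For an $N\times N$ array $f$, define

$$\operatorname{av}_H f:=\frac1N\sum_{i,j}H_{ij}f_{ij},\qquad \operatorname{av}f:=\frac1{N^2}\sum_{i,j}f_{ij}.$$

If $f_{ij}$ is the inner product of vectors $\xi_i$ and $\zeta_j$ in a Hilbert space, then (3.1) gives the mixing inequality

$$|\operatorname{av}_Hf-\operatorname{av}f|\le\varepsilon\Big(\frac1N\sum_i\|\xi_i\|^2\Big)^{1/2}\Big(\frac1N\sum_j\|\zeta_j\|^2\Big)^{1/2}. \tag{3.2}$$

For $f\succeq0$ the bound is $\varepsilon\operatorname{trace}f/N$.

### 3.1 An $\ell_1$ Inequality for Infinitesimal Motions

For $a=(a_1,\dots,a_N)$ with $a_i\in\mathbb R^k$, put

$$(\partial a)_{ij}:=a_i^Tu_j+a_j^Tu_i,\qquad |a|_1:=\frac1N\sum_i\|a_i\| .$$

If $K$ is skew-symmetric, replacing every $a_i$ by $a_i+Ku_i$ does not change $\partial a$. Call $a$ *reduced* if no such replacement decreases $|a|_1$.

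**Lemma 3.1** *If $H$ is $\lambda$-balanced and $a$ is reduced, then*

$$\operatorname{av}_H|\partial a|\ge2^{-8}\lambda^4\,|a|_1 .$$

**Proof.** Normalize so that $|a|_1=1$, and put $\eta=\operatorname{av}_H|\partial a|$. Let $L=4/\lambda$ and $J=\{i:\|a_i\|\le L\}$. At most $N/L$ indices lie outside $J$, so

$$\Sigma_J:=\frac1N\sum_{i\in J}u_iu_i^T\succeq\frac\lambda2I .$$

Choose a skew-symmetric $K$ that minimizes $\sum_{J}\|a_i+Ku_i\|^2$. Set $b_i=a_i+Ku_i$ for all $i$, and $s^2=\frac1N\sum_J\|b_i\|^2$. Then $\partial b=\partial a$ and $|b|_1\ge1$. Optimality of $K$ says that $C=\frac1N\sum_Jb_iu_i^T$ is symmetric. We bound $s$ from both sides.

*Upper bound.* Expanding the square gives

$$\frac1{N^2}\sum_{i,j\in J}(\partial b)_{ij}^2=\frac2N\sum_{i\in J}b_i^T\Sigma_Jb_i+2\operatorname{trace}C^2\ge\lambda s^2 .$$

For $i,j\in J$, the number $(\partial a)_{ij}$ is the inner product of $(a_i/\sqrt L,\sqrt Lu_i)$ and $(\sqrt Lu_j,a_j/\sqrt L)$. These vectors have squared norm at most $2L$. Apply (3.2) to their tensor squares, with zero vectors outside $J$. Since $(\partial a)_{ij}^2\le2L|(\partial a)_{ij}|$ on $J\times J$, we get

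$$\lambda s^2\le2L\eta+4L^2\varepsilon=\frac{8\eta}\lambda+\frac{\lambda^3}{64}. \tag{3.3}$$

*Lower bound.* Put $g_{ij}=\min(\|b_i\|,\|b_j\|)$. For all $i,j$,

$$|(\partial b)_{ij}|\ge|b_i^Tu_j|+|b_j^Tu_i|-2g_{ij}.$$

Since $\|b_i\|\,|b_i^Tu_j|\ge(b_i^Tu_j)^2$, condition (3.1) gives

$$\sum_jH_{ij}|b_i^Tu_j|\ge(\lambda-\varepsilon)\|b_i\| .$$

The array $g$ is the Gram matrix of the indicator functions of the intervals $[0,\|b_i\|]$. So (3.2) gives $\operatorname{av}_Hg\le\operatorname{av}g+\varepsilon|b|_1$. Bound $g_{ij}$ by $\|b_i\|$ when $i\in J$, and by $\|b_j\|$ otherwise. This gives $\operatorname{av}g\le s+|b|_1/L$. Altogether,

$$\eta\ge\Big(2\lambda-4\varepsilon-\frac2L\Big)|b|_1-2s\ge\lambda-2s .$$

If $\eta\ge\lambda/2$, we are done. Otherwise $s\ge\lambda/4$, and (3.3) gives $8\eta/\lambda\ge\lambda^3/32$. ■

### 3.2 Uniqueness for Balanced Weights

We combine Lemma 3.1 with an inexact dual certificate. This way of using an $\ell_1$ bound comes from phase retrieval [6, 8]. Certificates built from a spectral gap appear in [4], under a stronger incoherence assumption.

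**Theorem 3.2** *Let $H$ be $\lambda$-balanced and let $M$ be admissible for $(u_i)$. Suppose that $|M_{ij}|\le\delta$ whenever $i=j$ or $H_{ij}>0$. Then*

$$\max_{i,j}|M_{ij}|\le2^{13}\lambda^{-5}N\delta .$$

**Proof.** Let $U$ have rows $u_i^T$. Then $Q=\frac1NU\Sigma^{-1}U^T$ is the orthogonal projection onto the range of $U$, and $I-Q$ projects onto the dependencies. So $P:=(I-Q)M(I-Q)\succeq0$. We have $M-P=ZQ+QZ^T$ with $Z=(I-Q/2)M$. Hence

$$M=P+\partial a$$

for some $a$, which we take to be reduced. Put $t=\operatorname{trace}P/N$.

Since $|P_{ij}|\le(P_{ii}+P_{jj})/2$, we have $\operatorname{av}_H|P|\le2t$. Also $\operatorname{av}_H|M|\le2\delta$. Lemma 3.1 yields

$$|a|_1\le2^9\lambda^{-4}(t+\delta). \tag{3.4}$$

The certificate is $I-Y$, where

$$Y_{ij}:=H_{ij}\,u_i^T\Sigma^{-1}u_j .$$

We pair it with $M$, $P$ and $\partial a$ in turn. First,

$$\tfrac1N|\langle I-Y,M\rangle|\le(1+2/\lambda)\delta\le3\delta/\lambda .$$

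Second, the array $f_{ij}=P_{ij}u_i^T\Sigma^{-1}u_j$ is positive semidefinite and has trace at most $Nt/\lambda$. Moreover $\operatorname{av}f=\langle P,Q\rangle/N=0$. By (3.2),

$$\tfrac1N\langle I-Y,P\rangle=t-\operatorname{av}_Hf\ge(1-\varepsilon/\lambda)t .$$

Third, the $i$-th row of $(I-Y)U$ is the transpose of $\big(\Sigma-\sum_jH_{ij}u_ju_j^T\big)\Sigma^{-1}u_i$. Its norm is at most $\varepsilon/\lambda$. So by (3.4),

$$\tfrac1N|\langle I-Y,\partial a\rangle|\le\frac{2\varepsilon}\lambda|a|_1\le\frac{t+\delta}4 .$$

The three estimates give $t\le5\delta/\lambda$, and then $|a|_1\le6\cdot2^9\lambda^{-5}\delta$. Finally, $|M_{ij}|\le Nt+2N|a|_1$. ■

## 4 Random Patterns

In Lemmas 4.1 and 4.2 the graph is $G_p$ on $N$ vertices, and $d:=Np$. We use one external result, due to Feige and Ofek [11], in the form given in [15, Theorem 1.1]. There is an absolute constant $C_0$ such that, for $1\le d\le\log^2N$, the adjacency matrix $A$ satisfies the following with probability $1-o(1)$:

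$$\|(A-pee^T)_{S\times S}\|\le C_0\sqrt d\quad\text{for every set $S$ of vertices of degree at most }2d. \tag{4.1}$$

All $o(1)$ terms below are uniform over the vectors involved.

### 4.1 A Linear Number of Entries

**Lemma 4.1** *Fix $0<\theta\le1$ and let $d\ge2/\theta$. With probability $1-o(1)$, every nonempty set $B$ of at most $\theta^2N/20$ vertices spans fewer than $\theta d|B|$ edges.*

**Proof.** A given set of size $s\le\theta^2N/20$ fails with probability at most

$$\Big(\frac{\mathrm e\,s}{2\theta N}\Big)^{\theta ds}\le\Big(\frac{\mathrm e\,s}{2\theta N}\Big)^{2s}.$$

There are at most $(\mathrm eN/s)^s$ such sets. The sum of $\big(\mathrm e^3s/(4\theta^2N)\big)^s$ over this range of $s$ is $O(1/(\theta^2N))$. ■

Given unit vectors on the vertices of a graph, call $S$ a *$\lambda$-core* if $(u_i)_{i\in S}$ has a $\lambda$-balanced weight matrix supported on the edges inside $S$. We find a core by the standard trimming procedure for sparse random graphs.

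**Lemma 4.2** *For $\lambda,\gamma>0$ there is $d_0(\lambda,\gamma)$ with the following property. If $\frac1N\sum u_iu_i^T\succeq2\lambda I$ and $d_0\le d\le\log^2N$, then with probability $1-o(1)$ there is a $\lambda$-core of size at least $(1-\gamma)N$.*

**Proof.** Let $\varepsilon=2^{-12}\lambda^5$ and $\theta=\varepsilon/4$. We may assume that $\gamma\le\theta^2/80$. Let $B_0$ be the set of $i$ with

$$\Big\|\frac1d\sum_{j\in\mathcal N(i)}u_ju_j^T-\frac1N\sum_ju_ju_j^T\Big\|_F>\theta .$$

The expected square of this norm is at most $1/d+1/N^2\le2/d$. So $\Pr(i\in B_0)\le\gamma/6$ when $d_0$ is large. The events $i\in B_0$ and $j\in B_0$ are independent given the status of the pair $ij$, so their covariance is at most $p$. By Chebyshev's inequality, $|B_0|\le\gamma N/3$ with probability $1-o(1)$.

Start with $B=B_0$. Add to $B$, one at a time, any vertex with more than $\theta d$ neighbours in $B$. Suppose that $s=\lceil\gamma N/3\rceil$ vertices have been added. At that point $|B|\le2s\le\gamma N$, and $B$ spans more than $\theta ds\ge\frac\theta2d|B|$ edges. Lemma 4.1, with $\theta/2$, excludes this. So the final set has $|B|\le\gamma N$.

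Let $S$ be its complement, and let $H=A_{S\times S}/(p|S|)$. We check (3.1) on $S$. The first condition holds because $\gamma\le\lambda$. The dimension is at most $1/\lambda$, so taking traces shows that vertices outside $B_0$ have degree at most $2d$. The second condition then follows from (4.1) when $d_0$ is large. Finally, for $i\in S$,

$$\Big\|\frac1d\sum_{j\in\mathcal N(i)\cap S}u_ju_j^T-\frac1N\sum_{j\in S}u_ju_j^T\Big\|\le\theta+\theta+\gamma\le3\theta .$$

Multiplying by $N/|S|\le4/3$ gives the third condition. ■

**Theorem 4.3** *For every $r\ge1$ and $0<\gamma<1$ there is a constant $C$ with the following property. Let $D$ be any EDM of order $n$ and embedding dimension $r$, and let $p\ge C/n$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $D$, there is a set $S$ with $|S|\ge(1-\gamma)n$ such that every completion from $G_p$ equals $D$ on $S\times S$.*

**Proof.** By monotonicity we may take $p=C/n$. Apply Lemma 2.5 to $(v_i)$ with $t=\gamma n/(2q)$. This gives a set $F$ of size at least $(1-\gamma/2)n$. Lemma 2.4, applied in the span of this subfamily, gives unit vectors with

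$$\frac1{|F|}\sum_{i\in F}u_iu_i^T\succeq2\lambda I,\qquad\lambda=\frac{\gamma}{8q^2}.$$

Take $C=2d_0(\lambda,\gamma/2)$. By Lemma 4.2, with probability $1-o(1)$ there is a $\lambda$-core $S\subseteq F$ of the required size.

Let $D'$ be a completion. By Lemma 2.2, the matrix $\frac12(D-D')$ is admissible for $(v_i)$. It vanishes on the edges and on the diagonal. By (2.1) and Theorem 3.2 with $\delta=0$, it vanishes on $S\times S$. ■

The order $1/n$ is optimal, since $S$ must lie in one component of $G_p$.

### 4.2 Growing a Core

Put $c_0:=1/(10q)$ and $\lambda_0:=c_0/(4q)$. Let $F\subseteq R$ be sets of vertices, with $|R|=N$. Let $(w_i)_{i\in F}$ be nonzero vectors that span a space $\mathcal W$ of dimension at most $q$ and have cogirth at least $\mu\ge c_0N$. Fix unit vectors $u_i$ as in Lemma 2.4. Then $\frac1{|F|}\sum_Fu_iu_i^T\succeq2\lambda_0I$ on $\mathcal W$.

We say that a graph *locks* a set $S\subseteq F$ if $S$ can be built in the following way. Start from a $\lambda_0$-core. Then repeatedly add a vertex of $F$ whose neighbours in the current set have vectors that span $\mathcal W$.

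**Proposition 4.4** *Let $p_0=0.9\log N/\mu$ and $p_1=2\log N/\mu$. With probability $1-o(1)$ as $N\to\infty$:*

1. *$G_{p_0}$ locks a set $S$ such that $F\setminus S$ contains no edge of $G_{p_1}$.*
2. *In $G_{p_1}$, the vectors $w_j$, $j\in\mathcal N(i)\cap F$, span $\mathcal W$ for every $i\in R$.*

*On this event $G_{p_1}$ locks $F$.*

**Proof.** Call $i$ *$h$-deficient* in $G_p$ if a proper subspace of $\mathcal W$ contains all but at most $h$ of the vectors $w_j$, $j\in\mathcal N(i)\cap F$. The subspace can be taken to be spanned by at most $r$ of these vectors. For each choice of this spanning set, at least $\mu$ members of $F$ lie outside its span. A union bound over the choices gives

$$\Pr(i\text{ is $h$-deficient in }G_p)\le(1+Np)^{r}\,\Pr\big(\operatorname{Bin}(\lceil\mu\rceil-3,p)\le h\big). \tag{4.2}$$

Because we have subtracted $3$, the bound remains valid if the edges from $i$ to two specified vertices are disregarded.

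For $h=0$ and $p=p_1$, the right side of (4.2) is $N^{-2+o(1)}$. This proves Item 2.

Now let $h=0.01\log N$, and call $i\in F$ *weak* if it is $h$-deficient in $G_{p_0}$. The binomial variable has mean $\nu=(0.9-o(1))\log N$. Its lower tail is at most $\mathrm e^{-\nu}(\mathrm e\nu/h)^h\le N^{-0.84}$ for large $N$. So the right side of (4.2) is at most $N^{-0.8}$.

Fix a possible path with one or two edges, and disregard the pairs among its vertices. Deficiency of the first end, deficiency of the second end, and presence of the path are then independent. Hence the expected number of such paths in $G_{p_1}[F]$ that join two weak vertices is at most

$$N^2(p_1+Np_1^2)N^{-1.6}=o(1).$$

We may assume that there are none.

For $G_{p_0}[F]$ the parameter $d=|F|p_0$ lies between $0.9\log N$ and $0.9c_0^{-1}\log N$. Let $\theta=c_0/500$. By Lemma 4.2, we may assume that there is a $\lambda_0$-core that omits at most $\theta^2|F|/20$ vertices. Grow it in $G_{p_0}$ for as long as possible, and call the result $S$.

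Let $B$ be the set of vertices of $F\setminus S$ that are not weak, and let $i\in B$. The neighbours of $i$ in $S$ do not span $\mathcal W$. So $i$ has more than $h$ neighbours in $F\setminus S$, and at most one of them is weak. If $B$ is nonempty, it therefore spans at least $(h-1)|B|/2>\theta d|B|$ edges. Lemma 4.1 excludes this. Thus every vertex of $F\setminus S$ is weak, which proves Item 1.

Finally, in $G_{p_1}$ all neighbours in $F$ of a vertex of $F\setminus S$ lie in $S$. They span $\mathcal W$ by Item 2. ■

## 5 The Threshold for Exact Completion

### 5.1 Stages

When $m$ is much smaller than $n$, no single rescaling makes all the vectors incoherent. We therefore split the points into at most $q$ groups and treat them in order. A similar splitting is used in learning theory [9]. Working through successive quotients follows the idea of facial reduction [5] and of iterated stresses [7].

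The groups depend only on $D$. At each *stage*, $O$ is the set of indices already used, initially empty, and $R$ is its complement. Put $N=|R|$ and $\mathcal V=\operatorname{span}\{v_i:i\in O\}$. For $i\in R$, let $w_i$ be the orthogonal projection of $v_i$ onto $\mathcal V^\perp$.

- If $N\le10qm$, the stage is *small*. Put $F=R$ and $\mu=m$.
- If $N>10qm$, the stage is *large*. Put $\mu=N/(2q)$, and let $F$ be given by Lemma 2.5 with $t=\mu$.

Then replace $O$ by $O\cup F$, and continue until $R$ is empty.

By the last assertion of Lemma 2.5, all $w_i$ are nonzero. So $\dim\mathcal V$ grows at each stage, and there are at most $q$ stages. Only the last can be small. If $\mathcal U$ is a proper subspace of $\mathcal V^\perp$, then $\mathcal V+\mathcal U$ omits at least $m$ of the $v_i$. Hence $(w_i)_{i\in R}$ has cogirth at least $m$, and $N\ge m$. Every stage therefore satisfies the assumptions of Section 4.2.

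Call a graph $G$ *resolving* if both of the following hold.

- At each large stage, $G$ locks $F$, and for every $j\in R\setminus F$ the vectors $w_l$, $l\in\mathcal N(j)\cap F$, span $\mathcal W$.
- At a small stage, $G$ locks a set $S$ such that $w_i\in\operatorname{span}\{w_l:l\in\mathcal N(i)\cap S\}$ for every $i\in R\setminus S$.

Adding edges preserves this property.

### 5.2 An Error Bound

We keep track of constants for use in Section 6. Say that $D$ has *size* $\beta\ge1$ if its entries are fractions with numerators and denominators at most $2^\beta$. The letter $\kappa$ denotes a constant, which may change from line to line, that depends only on $D$ and is at most $2^{(n\beta)^{O(1)}}$ when $D$ has size $\beta$.

If $D$ has size $\beta$, then the $v_i$ are found from an $r\times r$ Gram system and have $O(\beta)$ bits. By Cramer's rule, so do the $w_i$, their Gram determinants of order at most $q$, and the coefficients of any $v_i$ or $w_i$ in a basis chosen from its family. Consequently these coefficients, the number $\Gamma$, and the scaling factors $\|Tw_i\|^{\pm1}$ are all bounded by some $\kappa$. A product of $O(n)$ such constants is again such a constant.

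**Lemma 5.1** *If $G$ is resolving, then $D$ is the only completion. Moreover, if $D'$ is an EDM with $|D'_{ij}-D_{ij}|\le\delta\le1$ on the edges of $G$, then*

$$\max_{i,j}|D'_{ij}-D_{ij}|\le\kappa\,\delta^{2^{-q}}. \tag{5.1}$$

**Proof.** Let $\Delta$ and $\rho$ be as in Lemma 2.2. Note that $\Delta$ has zero diagonal. Consider one stage, and suppose that the entries of $\Delta$ have modulus at most $\eta$ on the edges and in all rows indexed by $O$. We claim that they have modulus at most $\kappa\eta'$ in all rows indexed by $O\cup F$, where $\eta':=\eta+\sqrt{\rho\eta}$.

A dependency $c$ of $(w_i)_{i\in F}$ extends, by coordinates in $O$, to a dependency $\tilde c$ of $(v_i)$ with $\|\tilde c\|_1\le\kappa\|c\|$. Since $\tilde c^T\Delta\tilde c\ge0$, we get $c^T\Delta_{F\times F}\,c\ge-\kappa\eta\|c\|^2$. So

$$M:=\Delta_{F\times F}+\kappa\eta I$$

is admissible for $(w_i)_{i\in F}$.

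Let $S$ be the locked set, with $S=F$ at a large stage. Apply (2.1) and Theorem 3.2 to $M$ on the core. Then apply Lemma 2.3 once for each added vertex. This gives

$$|\Delta_{ij}|\le\kappa\eta\qquad\text{for }i,j\in O\cup S. \tag{5.2}$$

**Case 1: the stage is large.** Let $i\in F$ and $j\in R\setminus F$ be nonadjacent. There is a dependency $c$ of $(v_l)$ with $c_i=1$ and $\|c\|_1\le\kappa$, whose remaining support lies in $O\cup(\mathcal N(j)\cap F)$. By (5.2) and Lemma 2.2, $|(\Delta c)_j|\le\kappa\eta'$. Apart from $\Delta_{ji}$, every entry of $\Delta$ that occurs in $(\Delta c)_j$ has modulus at most $\eta$. So $|\Delta_{ij}|\le\kappa\eta'$.

**Case 2: the stage is small.** Let $i\in R\setminus S$. There is a dependency $c$ with $c_i=1$ and $\|c\|_1\le\kappa$, whose remaining support lies in $O\cup(\mathcal N(i)\cap S)$. The entries of $\Delta$ on this support have modulus at most $\kappa\eta$. So $\|\Delta c\|_\infty\le\kappa\eta'$ by Lemma 2.2. Thus, up to an error $\kappa\eta'$, column $i$ is a combination of columns indexed by $O\cup S$. By (5.2), this first bounds $\Delta_{ji}$ for $j\in O\cup S$ and all $i\in R\setminus S$. The columns indexed by $O\cup S$ are then bounded by symmetry, and so the remaining columns are bounded too.

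This proves the claim. Start with $\eta=\delta$ and go through the stages. If $\delta=0$, we get $\Delta=0$, which is uniqueness.

Uniqueness implies that $G$ is connected, since otherwise one component could be translated. So for $\delta\le1$ the triangle inequality gives $\rho\le n^2(\max D_{ij}+1)\le\kappa$. After $s$ stages we then have $\eta\le\kappa\delta^{2^{-s}}$, and (5.1) follows. ■

### 5.3 The Hitting Time

**Theorem 5.2** *For every $r\ge1$ and $\gamma>0$ there are constants $m_0$ and $\omega$ with the following property. Let $D$ be any EDM, of any order, with embedding dimension $r$ and with $m\ge m_0$ in (1.1). Then, with probability at least $1-\gamma$, the graph $G_{\tau_{\rm aff}}$ is resolving,*

$$\tau_{\rm aff}=\tau_{\rm dim}=\tau_{\rm EDM},$$

*and*

$$\log m-\omega\;\le\; m\,\tau_{\rm EDM}\;\le\;\log m+r\log\log m+\omega .$$

**Proof.** Fix $\omega$ and let $m\to\infty$. Take a hyperplane with exactly $m$ points off it. For $mp=\log m-\omega$, the graph induced on these $m$ points has an isolated vertex with probability $1-\exp(-\mathrm e^{\omega})+o(1)$; see [10]. All neighbours of that vertex lie in the hyperplane. So with at least this probability,

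$$\tau_{\rm aff}>\frac{\log m-\omega}{m}\ge p_-:=\frac{0.95\log m}m. \tag{5.3}$$

There are at most $q$ stages, and each has $N\ge m$. So with probability $1-o(1)$ the conclusions of Proposition 4.4 hold at all of them. Assume this and (5.3).

At a large stage,

$$p_1=\frac{4q\log N}N\le\frac{0.4\log(10qm)}m\le p_- .$$

Hence $G_{p_-}$ meets the requirement for being resolving at every large stage.

Suppose that there is a small stage. There $m\le N\le10qm$, so $p_0\le p_-\le p_1$. Let $\tau'$ be the first time at which

$$w_i\in\operatorname{span}\{w_l:l\in\mathcal N(i)\cap R\}\qquad\text{for all }i\in R .$$

Projecting onto $\mathcal V^\perp$ shows that $\tau'\le\tau_{\rm aff}$. Item 2 of Proposition 4.4 shows that $\tau'\le p_1$. So $p^*:=\max(p_-,\tau')$ lies in $[p_0,p_1]$. By Item 1, $G_{p^*}$ locks a set $S$ and has no edge inside $R\setminus S$. Thus it meets the requirement at the small stage as well. If there is no small stage, put $p^*=p_-$.

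In both cases $G_{p^*}$ is resolving. Lemma 5.1 and (5.3) give

$$\tau_{\rm EDM}\le p^*\le\tau_{\rm aff}.$$

By Lemma 2.1, all three times equal $p^*$.

It remains to bound $\tau'$. Let $mp=\log m+r\log\log m+\omega$. If $\tau'>p$, then some vertex of the small stage is $0$-deficient in $G_p$. By (4.2), this has probability at most

$$10qm\,(1+10qmp)^r(1-p)^{m-3}=O(\mathrm e^{-\omega}).$$

Choose first $\omega$ and then $m_0$ large enough. ■

The points are in *general position* if every $r+1$ of them are affinely independent.

**Corollary 5.3** *Fix $r$, and let the $n$ points be in general position. With probability $1-o(1)$, uniformly over such configurations, $D$ becomes the only completion exactly when the minimum degree reaches $r+1$. If $np=\log n+r\log\log n+t$ with $t$ fixed, then the probability that $D$ is the only completion tends to $\exp(-\mathrm e^{-t}/r!)$.*

**Proof.** Here $m=n-r$, and a point is in the affine hull of its neighbours exactly when it has at least $r+1$ of them. Apply Theorem 5.2. The stated limit is the limiting probability that the minimum degree is at least $r+1$ [10]. ■

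**Remark 5.4** *The assumption that $m$ is large cannot be dropped. On the line, put $n-4$ points at $0$ and one point at each of $1,2,3,4$. With probability $1/5$, the first two pairs revealed among the last four points are disjoint. For large $n$ it is very likely that every point has a neighbour at $0$ by then. So each point is in the affine hull of its neighbours, while one of the two pairs can still be reflected.*

## 6 Exact Completion in Polynomial Time

Uniqueness of the solution of an SDP does not by itself give a polynomial time algorithm for computing it exactly. The error bound (5.1) does.

**Algorithm 6.1** *(Exact completion)*

**Input:** the known entries, the dimension $r$, and a bound $\beta$ on the size of $D$.

1. Choose $\delta=2^{-(n\beta)^{O(1)}}$ so that the right side of (5.1) is less than $\frac12\,4^{-\beta}$.
2. Find a rational $X\succeq0$ with $|\mathcal L(X)_{ij}-D_{ij}|\le\delta$ on all known entries.
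3. Round each entry of $\mathcal L(X)$ to the nearest fraction with denominator at most $2^\beta$.

**Theorem 6.2** *Fix $r$, and let $D$ have embedding dimension $r$ and size $\beta$. Algorithm 6.1 runs in time polynomial in $n$ and $\beta$ in the bit model. It returns $D$ whenever the pattern is resolving. In particular, with $m_0$ as in Theorem 5.2 and $m\ge m_0$, with probability at least $1-\gamma$ it returns $D$ for every $p\ge\tau_{\rm dim}$.*

**Proof.** In Step 2 we minimize the convex piecewise linear function $\max_{ij\in G}|\mathcal L(X)_{ij}-D_{ij}|$ over $\{X\succeq0:\operatorname{trace}X\le n2^\beta\}$. The minimum is zero, and is attained at the Gram matrix of $x_2-x_1,\dots,x_n-x_1$. The feasible set has explicit inner and outer balls and a polynomial time separation oracle. So the ellipsoid method finds a feasible rational point of value at most $\delta$ in time polynomial in $n$, $\beta$ and $\log(1/\delta)$; see [14].

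If the pattern is resolving, then Lemma 5.1 shows that every entry of $\mathcal L(X)$ is at distance less than $\frac12\,4^{-\beta}$ from the entry of $D$. Distinct fractions with denominators at most $2^\beta$ differ by at least $4^{-\beta}$. So Step 3, done by continued fractions, returns $D$. The last statement follows from Theorem 5.2. ■

The rescalings, stages and cores occur only in the analysis. The algorithm works directly on the given distances.

## 7 Conclusion

For fixed embedding dimension and large $m$, the success of EDMC on a random pattern is decided, with probability close to one, by a local condition: each point must lie in the affine hull of its neighbours. The threshold is $\log m/m$, however badly the configuration is conditioned, and prescribing the dimension does not save a single entry.

Our constants depend on $r$, and we have not determined how fast $r$ may grow with the three hitting times remaining equal. The constant in (5.1) suffices for exact computation, but it is too large to be a practical estimate for noisy data. The best constant $C$ in Theorem 4.3 is also left open. At such densities, uniqueness in dimension $r$ and uniqueness in all dimensions may have different thresholds.
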